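# The Order of the Optimal Error Exponent for Importance Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling federated averaging draws agents and data without replacement and divides each gradient by its inclusion probability. We ask how small the gradient noise can be when both the probabilities and the joint law of the sample are chosen with knowledge of the gradients. In dimension $M\ge2$, with at most $L$ participants and $L$ above a very large threshold depending only on $M$, the worst-case optimal variance is $\exp(-\Theta(L/M))$. The constants in the exponent are absolute, and nothing is assumed about the number of agents or the geometry of their gradients. For smooth strongly convex risks, one local epoch and small step-sizes, the optimal steady-state error has an exponent of the same order, with $L$ replaced by the smaller of the agent and mini-batch budgets. The upper bound is an existence result.

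**Index Terms:** federated learning, importance sampling, inclusion probabilities, balanced sampling, lower bounds

## 1. Introduction and Related Material

In federated learning, $K$ agents holding datasets $\{x_{k,n}\}$ cooperate to find

$$w^o=\arg\min_{w\in\mathbb R^M}\frac1K\sum_{k=1}^KP_k(w),\qquad P_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).$$

Each iteration uses only some agents and some of their data. Rizk, Vlaski and Sayed [1, 2] sample both without replacement and correct the gradients with Horvitz–Thompson weights [3]. They obtain their inclusion probabilities by minimizing an upper bound on the gradient noise. This leaves open how small the noise itself can be made.

Other agent selection rules optimize independent sampling [4] or cluster the agents [5]. In survey sampling, the cube method [6] correlates the selections so that their errors cancel. With probabilities proportional to the gradient norms, it gives variance $O(L^{-2})$ in fixed dimension. Reference [7] optimizes the probabilities of such designs through a variance approximation, and [8] balances covariates under prescribed probabilities. The published guarantees that we know for arbitrary vectors are polynomial in $L$. Exponentially accurate cancellation is known for *random* numbers and vectors [9, 10].

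We determine the order of the best exponent for arbitrary vectors. It is $L/M$, with no further factor depending on the dimension, the number of agents, or the conditioning. In contrast, the probabilities of [1] can force variance $1/(4L^2)$ under every sampling scheme (Section 5).

Several ingredients are classical. We condition independent selections as in rejective sampling [11], and prove existence through a local limit estimate as in [12, 13]. We also use a capped form of Lewis weights [14] and maximum-volume bases [15]. The step that keeps the constant in the exponent independent of $M$ is the construction of tunable *switches* in Section 4.3.

## 2. Algorithm Description

A *design* is a random subset $\mathcal S$ of a finite population, of deterministic size $\ell\ge1$, with $\pi_k=\mathbb P(k\in\mathcal S)>0$ for all $k$. The normalized inclusion probabilities of [1] are $p_k=\pi_k/\ell$.

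At iteration $i$ of the ISFedAvg algorithm [1], the server draws $\mathcal S$. Each selected agent starts from $w_{k,0}=w_{i-1}$ and performs $E_k$ local steps, which the server then averages:

$$w_{k,e}=w_{k,e-1}-\frac{\mu}{Kp_kE_k}\sum_{n\in\mathcal B_{k,e}}\frac{\nabla Q_k(w_{k,e-1};x_{k,n})}{N_k\pi^{(k)}_n},\qquad w_i=\frac1\ell\sum_{k\in\mathcal S}w_{k,E_k}.$$

The mini-batches $\mathcal B_{k,e}$ are drawn independently from designs with inclusion probabilities $\pi_n^{(k)}$. We keep this recursion and optimize the designs, subject to budgets $\ell\le L$ and $|\mathcal B_{k,e}|\le B$.

At both levels, the quantity to control is

$$V(g,\mathcal S)=\mathbb E\Big\|\sum_{k\in\mathcal S}\frac{g_k}{\pi_k}-\sum_kg_k\Big\|^2,\qquad g_k\in\mathbb R^M.$$

Its worst-case optimal value, over populations of every size, is

$$V^\star(L,M)=\sup_{\sum_k\|g_k\|\le1}\ \inf_{|\mathcal S|\le L}V(g,\mathcal S).$$

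Throughout, $c,C$ are positive absolute constants, and $c_M,C_M$ depend only on $M$. Their values may change between lines.

## 3. Performance Limits

### 3.1. Modeling Conditions

Theorems 1 and 2 concern arbitrary vectors. Only Theorem 3 uses the following condition from [1].

**Assumption 1.** Each $P_k$ is $\nu$-strongly convex, and each $Q_k(\cdot;x_{k,n})$ is convex with a $\delta$-Lipschitz gradient.

We write $G_k=N_k^{-1}\sum_n\|\nabla Q_k(w^o;x_{k,n})\|$ and $G=K^{-1}\sum_kG_k$.

### 3.2. Main Results

**Theorem 1 (Lower bound on the gradient noise).** *Let $M\ge2$, $L\ge1$ and $v=(2L)^{-C}e^{-CL/M}$. There are $L+2$ vectors with $\sum g_k=0$ and $\sum\|g_k\|\le1$ such that every design of size at most $L$ has $V(g,\mathcal S)\ge v$. This remains true if a common vector $h$ with $\|h\|^2\le v$ is added to every $g_k$.*

*Proof.* Put $m=L+1$ and $\eta=4^{-m/(M-1)}/(C_1m^6)$, with $C_1$ a large absolute constant. Let $\Xi$ have $m$ independent columns $\xi_k\sim\mathcal N(0,I_{M-1}/(M-1))$. Set

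$$a_k=(1,\xi_k),\qquad a_0=-\sum_{k=1}^ma_k,\qquad A=[a_1\cdots a_m].$$

With probability at least $3/4$ we have $\|\Xi\|_F^2\le4m$, and then $\sum_{k\ge0}\|a_k\|\le6m$. Suppose that, on this event, $V(a+h,\mathcal S)\le\eta^5$ for some design of size at most $L$ and some $\|h\|\le\eta^3$.

*The probabilities are not small.* Call a sample good if its error has norm at most $\eta^2$. Bad samples have total probability at most $\eta$. The first coordinate shows that every good sample contains $0$, so $\pi_0\ge1/2$. If $\pi_k<1/(4m)$, every sample containing $k$ has first-coordinate error at least $1/(4\pi_k)$. This would give $V\ge1/(16\pi_k)>\eta^5$. Hence $\boldsymbol\pi=(\pi_1,\dots,\pi_m)\in[1/(4m),1]^m$.

*Good samples determine an approximate kernel.* Let $D=\operatorname{diag}\boldsymbol\pi$, and represent samples by their indicators on $\{1,\dots,m\}$. Any two good samples satisfy

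$$\|AD^{-1}(s-s')\|\le2\eta^2+4m^2\eta^3\le3\eta^2.$$

Fix a good $s_0$. Choose $r\ge0$ and good $s_1,\dots,s_r$ to maximize $\eta^{-r}$ times the $r$-volume spanned by the vectors $s_j-s_0$. Let $\mathcal V$ be their span.

By maximality, each $s_j-s_0$ is at distance at least $\eta$ from the span of the others, and every good sample is within $\eta$ of $s_0+\mathcal V$. Since $\boldsymbol\pi=\mathbb Es$,

$$\|AD^{-1}u\|\le3m\eta\|u\|\quad(u\in\mathcal V),\qquad \operatorname{dist}(\boldsymbol\pi,s_0+\mathcal V)\le3m\eta.\tag{1}$$

The vector $s_0$ has a zero entry and $3m\eta<1/(4m)$, so $r\ge1$.

*The samples nearly determine the probabilities.* Call $x\in[1/(4m),1]^m$ admissible for $(s_0,\dots,s_r)$ if

$$\operatorname{dist}(x,s_0+\mathcal V)\le3m\eta,\qquad\|\operatorname{proj}_{\mathcal V}x^{-1}\|\le3m\eta,$$

where the inverse is entrywise. This condition does not involve $\Xi$. The first row of $A$ in (1) shows that $\boldsymbol\pi$ is admissible. For any other admissible $x$, splitting along $\mathcal V$ and $\mathcal V^\perp$ gives

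$$\|\boldsymbol\pi-x\|^2\le\langle x^{-1}-\boldsymbol\pi^{-1},\boldsymbol\pi-x\rangle\le6m\eta(1+16m^2)\|\boldsymbol\pi-x\|.$$

Thus $\|x^{-1}-\boldsymbol\pi^{-1}\|\le Cm^5\eta$.

*Union bound.* Fix in advance one admissible $x$ for each tuple that has one. By (1), $\Xi$ has operator norm at most $Cm^6\eta$ on the deterministic $r$-dimensional space $\operatorname{diag}(x)^{-1}\mathcal V$.

The images under $\Xi$ of an orthonormal basis of this space are independent. Each has norm at most $t$ with probability at most $(\sqrt e\,t)^{M-1}$. There are at most $2^{m(r+1)}\le4^{mr}$ tuples, so the total probability is at most

$$\sum_{r\ge1}4^{mr}(Cm^6\eta)^{r(M-1)}\le\frac13.$$

Therefore some $\Xi$ with $\|\Xi\|_F^2\le4m$ admits no such design. Take $g=a/(6m)$, and choose $C$ so that $v\le\eta^6/(36m^2)$. ∎

The next result shows that no population is substantially harder.

**Theorem 2 (Attainability of the exponent).** *There are an absolute $c>0$ and thresholds $L_0(M)$ with the following property. For $L\ge L_0(M)$, every finite family $g_k\in\mathbb R^M$ has a design of size at most $L$ with*

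$$V(g,\mathcal S)\le e^{-cL/M}\Big(\sum_k\|g_k\|\Big)^2.$$

The proof occupies Section 4. After enlarging $L_0$, the two theorems give

$$e^{-CL/M}\le V^\star(L,M)\le e^{-cL/M}\qquad(M\ge2,\ L\ge L_0(M)).$$

These bounds carry over to the two-level algorithm.

**Theorem 3 (Optimal steady-state error).** *Let $M\ge2$, and let $n=\min\{L,B\}$ exceed a threshold depending only on $M$.*

*(a) Every problem satisfying Assumption 1 has fixed designs within the budgets such that, for sufficiently small $\mu$,*

$$\limsup_{i\to\infty}\mathbb E\|w_i-w^o\|^2\le\frac{10\mu G^2}{\nu}e^{-cn/M}+O(\mu^2).$$

*The step-size range and the last term depend on the problem and the designs. The last term is absent if all $E_k=1$.*

*(b) There is a quadratic problem with $\nu=\delta=E_k=1$ and $G\le1$ such that, for $0<\mu\le1/2$ and all designs within the budgets, even if chosen adaptively from the past,*

$$\liminf_{i\to\infty}\mathbb E\|w_i-w^o\|^2\ge\mu e^{-Cn/M}.$$

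*Proof.* (a) At agent $k$, apply Theorem 2 to the vectors $\nabla Q_k(w^o;x_{k,j})/N_k$, $j\le N_k$. At the server, apply it to $(\nabla P_k(w^o),G_k)/K\in\mathbb R^{M+1}$, whose norms sum to at most $\sqrt2G$. The last coordinate is nonnegative, so

$$\sum_k\frac{G_k^2}{K^2\pi_k}\le\mathbb E\Big(\sum_{k\in\mathcal S}\frac{G_k}{K\pi_k}\Big)^2\le3G^2.$$

Let $\widehat g(w)$ be the unbiased two-level estimate with all gradients evaluated at $w$. Conditioning on $\mathcal S$ gives

$$\sigma^2:=\mathbb E\|\widehat g(w^o)\|^2\le2G^2e^{-cL/(M+1)}+3G^2e^{-cB/M}.$$

Write $w_i=w_{i-1}-\mu\widehat g(w_{i-1})-\mu q_i$. There are finitely many possible samples and the gradients are Lipschitz. Hence $\widehat g$ is uniformly Lipschitz and $\|q_i\|=O(\mu)(1+\|w_{i-1}-w^o\|)$, with $q_i=0$ if all $E_k=1$. For small $\mu$, strong convexity and Young's inequality give

$$\mathbb E\|w_i-w^o\|^2\le(1-\mu\nu)\mathbb E\|w_{i-1}-w^o\|^2+2\mu^2\sigma^2+O(\mu^3).$$

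The last term comes only from $q_i$. Iterating proves (a).

(b) Take the $n+2$ vectors of Theorem 1 for budget $n$, and the losses $\frac12\|w+(n+2)g_k\|^2$. Give one loss to each agent if $L\le B$, and all of them to a single agent otherwise. Then $w^o=0$.

At $w$, the sampled vectors are $g_k+w/(n+2)$, so every design has variance at least $v-\|w\|^2$. Therefore

$$\mathbb E\|w_i\|^2\ge(1-2\mu)\mathbb E\|w_{i-1}\|^2+\mu^2v,$$

and the lower limit is at least $\mu v/2$. ∎

## 4. Importance Sampling: Derivation of the Design

We will perturb the probabilities at random and condition an independent sample on having a tiny error. This barely changes the marginals if every agent is small relative to the whole, but the required smallness depends on $M$. Selecting large agents with certainty until it holds could lose a factor depending on $M$ in the exponent. We instead stop at an absolute threshold, and build small artificial units from the agents already set aside.

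Assume $\sum\|g_k\|\le1$ and $g_k\ne0$. Zero vectors are handled by drawing one of them uniformly, which uses one extra place. Write $g(T)=\sum_{k\in T}g_k$, and likewise for other sums. With $c_0$ the absolute constant in (7) below, set

$$\kappa=\min\{c_0/16,\,1/20\},\qquad\lambda=\lfloor L/(4M)\rfloor,\qquad\varepsilon=e^{-\kappa\lambda}.$$

### 4.1. Nested Robust Sets

A *layer* of a set $R$ is a maximum-volume basis of its span, chosen among its vectors. By Cramer's rule, every vector of $R$ is a combination of the layer with coefficients in $[-1,1]$. Removing the layer and repeating defines the successive layers of $R$.

Define the norm

$$\|\theta\|_R^2=\varepsilon^2\|\theta\|^2+\sum_{k\in R}\langle\theta,g_k\rangle^2+\frac1\lambda\Big(\sum_{k\in R}|\langle\theta,g_k\rangle|\Big)^2.$$

By John's theorem, fix matrices $\Lambda_R$ with $\theta^{\sf T}\Lambda_R\theta\le\|\theta\|_R^2\le M\theta^{\sf T}\Lambda_R\theta$. Then $(\varepsilon^2/M)I\preceq\Lambda_R\preceq3I$, and $\Lambda_{R'}\preceq M\Lambda_R$ for $R'\subseteq R$.

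Put $\Phi(R)=\log\det\Lambda_R$. Call $R$ *robust* if

$$\Phi(R\setminus T)\ge\Phi(R)-2\kappa|T|\quad\text{for all }T\subseteq R.$$

**Lemma 1 (Nested sets).** *There are positive integers $m_i,n_i$, depending only on $M$ and $i$, with $m_i\ge n_{i-1}+i\log(in_i)$ (where $n_0=0$), such that for every $J$ there are robust sets $R_1\subseteq\dots\subseteq R_{J+1}$ satisfying:*

- *$K-|R_{J+1}|\le2\lambda M+C_M$ and $|R_{i+1}\setminus R_1|\le n_i$;*
- *the window $W_i=R_{i+1}\setminus R_i$ contains the first $m_i$ layers of $R_{i+1}$.*

*Proof.* Let $\kappa_i=\kappa(1+1/i)$. Choose $R_{J+1}$ to minimize $\Phi(R)-\kappa_{J+1}|R|$. Comparison with the full population gives $K-|R_{J+1}|\le M\log(3M/\varepsilon^2)/\kappa$.

For $i=J,\dots,1$, remove $m_i$ layers from $R_{i+1}$, leaving $R'$. Let $R_i$ minimize $\Phi(R)-\kappa_i|R|$ over $R\subseteq R'$. Each $R_i$ is then robust, even with $\kappa_i$ in place of $2\kappa$. For $t=|R'\setminus R_i|$,

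$$\Phi(R_{i+1})-\kappa_{i+1}(Mm_i+t)\le\Phi(R_i)\le\Phi(R_{i+1})+M\log M-\kappa_it.$$

Thus $|W_i|\le C_Mi^2m_i$. Define $n_i=n_{i-1}+\lceil C_Mi^2\rceil m_i$. The required inequality holds once $m_i$ is large enough, so the sequences can be fixed recursively in advance. ∎

We will choose $J$ depending only on $M$. From now on, $R=R_1$. If $|R|\le\lambda M$, then $K\le L$ for large $L$ and we select everyone. We therefore assume $|R|>\lambda M$.

### 4.2. Base Probabilities

Set $b_k=1$ on the first $\lambda$ layers of $R$, and let $Z$ be the rest of $R$. Define

$$\Sigma_T=\varepsilon^2I+\sum_{k\in T}\frac{g_kg_k^{\sf T}}{b_k},\qquad\Sigma=\Sigma_R,\qquad y_k=\frac{g_k}{b_k}.$$

On $Z$, choose $b_k\in(0,1]$ to minimize $\log\det\Sigma_Z+b(Z)/\lambda$. The minimum exists because $g_k\neq0$. Call $k$ *light* if $b_k<1$, and *heavy* otherwise.

The optimality conditions give $y_k^{\sf T}\Sigma_Z^{-1}y_k\ge1/\lambda$ on $Z$, with equality for light agents. Multiplying by $b_k$ and summing gives $b(Z)\le\lambda M$. Hence $\beta:=b(R)\in[\lambda,2\lambda M]$.

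We have

$$\|\theta\|_T^2\le(1+2M)\theta^{\sf T}\Sigma_T\theta\quad(T\subseteq R),\qquad\theta^{\sf T}\Sigma\theta\le2\|\theta\|_R^2.\tag{2}$$

The first inequality is Cauchy–Schwarz. For the second, the light agents contribute at most $(\theta^{\sf T}\Sigma\theta/\lambda)^{1/2}\sum_R|\langle\theta,g_k\rangle|$, and we apply $xy\le(x^2+y^2)/2$. In particular, $\Sigma\preceq6I$. By (2) and robustness,

$$\det\Sigma_{R\setminus T}\ge c_Me^{-2\kappa|T|}\det\Sigma.\tag{3}$$

The characteristic function of the sample will be controlled by

$$U(\theta)=\varepsilon^2\|\theta\|^2+\sum_{k\in R}b_k\min\{1,\langle\theta,y_k\rangle^2\}.$$

**Lemma 2 (Uniform frequency decay).** *There is a function $\psi$, depending only on $M$, such that $\psi(\Theta)\to0$ as $\Theta\to\infty$ and*

$$\sqrt{\det\Sigma}\int_{\theta^{\sf T}\Sigma\theta>\Theta^2}e^{-c_0U(\theta)}\,d\theta\le\psi(\Theta).$$

*Proof.* Let $s\ge1$ be an integer and let $T\subseteq R$ satisfy $b(T)\le s$. Put $T_0=T\setminus Z$, so that $|T_0|\le s$.

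One of the $\lambda$ layers has at most $s/\lambda$ members in $T$. If $\theta$ is orthogonal to those members, then $\langle\theta,g_k\rangle^2\le M\theta^{\sf T}\Sigma_{R\setminus T}\theta$ for all $k\in Z$. We use this for the at most $s$ heavy members of $T\cap Z$.

Let $X$ be the sum of $g_kg_k^{\sf T}/b_k$ over the light members of $T$. Since $\operatorname{tr}(\Sigma_Z^{-1}X)\le s/\lambda$, we have $X\preceq\frac12\Sigma_Z\preceq\frac12\Sigma_{R\setminus T_0}$ on a subspace of codimension at most $2s/\lambda$. Consequently, on a subspace of codimension at most $3s/\lambda$,

$$\Sigma_{R\setminus T_0}\preceq2(1+Ms)\Sigma_{R\setminus T}.\tag{4}$$

All generalized eigenvalues of this pair are at most $6/\varepsilon^2$. The min–max principle and (3) therefore give

$$\det\Sigma_{R\setminus T}\ge c_Ms^{-M}e^{-8\kappa s}\det\Sigma.\tag{5}$$

Now let $T_\theta=\{k\in R:|\langle\theta,y_k\rangle|>1\}$, so that $U(\theta)=b(T_\theta)+\theta^{\sf T}\Sigma_{R\setminus T_\theta}\theta$. Since $\Sigma_{R\setminus T_\theta}\preceq\Sigma$, inequality (5) shows that

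$$U(\theta)\le s\quad\Longrightarrow\quad\theta^{\sf T}\Sigma\theta\le C_Ms^{M+1}e^{8\kappa s}.$$

As $8\kappa\le c_0/2$, the lemma follows by summing over $s$ once we prove

$$\operatorname{vol}\{U\le s\}\le C_Ms^{2M}e^{8\kappa s}(\det\Sigma)^{-1/2}.\tag{6}$$

*Case $s<\lambda/3$.* Here (4) holds on the whole space. Suppose $U(\theta)\le s$, and let $T'$ be the part of $T_\theta$ in the first $s+1$ layers. One of these layers misses $T_\theta$, so every later agent has $|\langle\theta,g_k\rangle|\le M$. Together with (4), this gives $\theta^{\sf T}\Sigma_{R\setminus T'}\theta\le C_Ms^2$.

By (3), this ellipsoid has volume at most $C_Ms^Me^{\kappa s}(\det\Sigma)^{-1/2}$. The set $T'$ is determined by the position of $\theta$ relative to at most $2M(s+1)$ hyperplanes, so it has at most $C_Ms^M$ possible values. This proves (6).

*Case $s\ge\lambda/3$.* Represent $\varepsilon^2I$ by $M$ extra vectors $y$, equal to $\varepsilon$ times the coordinate vectors, each with $b=1$. On $\{U\le s\}$, every vector outside $T_\theta$ satisfies $|\langle\theta,y\rangle|\le\sqrt s$. Expand the determinant by Cauchy–Binet over $M$-subsets $D$, and integrate each term over its parallelepiped:

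$$\int_{U\le s}\det\Sigma_{R\setminus T_\theta}\,d\theta\le(2\sqrt s)^M\sum_D|\det y_D|\prod_{k\in D}b_k\le(2\sqrt s)^M(\beta+M)^{M/2}\sqrt{\det\Sigma}.$$

The last step is Cauchy–Schwarz. Since $\beta\le6Ms$, inequality (5) gives (6). ∎

We now replace every $g_k$ by $\Sigma^{-1/2}g_k$, and transform $\theta$ and all the quadratic forms accordingly. Then $\Sigma=I$, and the regularizer $\varepsilon^2I$ becomes a matrix $\Gamma$ with $(\varepsilon^2/6)I\preceq\Gamma\preceq I$. Robustness and the coefficient bound for layers are unchanged. Heavy agents have $\|y_k\|\le1$, and light agents have $\|y_k\|\le\lambda^{-1/2}$.

### 4.3. Tunable Switches

A *switch* is a pair of disjoint agent sets $S^+,S^-$ of equal size. It selects $S^+$ with probability $(1-t)/2$, and $S^-$ otherwise. Flipping it changes the estimate by

$$z=\frac2{1-t^2}\Big(g(S^+)-g(S^-)+t\,g(S^+\cup S^-)\Big).$$

When the two sums nearly agree, the parameter $t$ controls the size of this increment.

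**Lemma 3 (Existence of switches).** *Let $0<\tau<1$, and let $\Pi$ be an orthogonal projector with $\|\Pi g_k\|>\tau$ for some $k\in R$. For $i_0(M)\le i\le J$, the window $W_i$ contains a switch with*

$$\|\Pi(g(S^+)-g(S^-))\|\le1/i,\qquad\|\Pi g(S^+\cup S^-)\|\ge\alpha,$$

*where $\alpha=c_M\tau\le\tau$. Moreover, $\sum_{k\in W_i}\|g_k\|\le\gamma_i$, where $\gamma_i$ depends only on $M$ and $i$.*

*Proof.* Write $\Lambda=\Lambda_{R_{i+1}}$. By (2) and robustness, $\Lambda\succeq c_MI$ and $\det\Lambda\le C_Me^{2\kappa n_i}$. This gives the last claim with $\gamma_i=C_Mn_ie^{\kappa n_i}$.

Let $X=\{k\in W_i:\|\Pi g_k\|>\tau/M\}$. Each of the first $m_i$ layers of $R_{i+1}$ meets $X$, so $|X|\ge m_i$. For each $k\in X$, a uniform unit vector $u\in\operatorname{ran}\Pi$ satisfies $\langle u,g_k\rangle\ge\alpha$ with probability at least $1/3$. Fix $u$ for which this holds on a set $X'\subseteq X$ with $|X'|\ge|X|/3$.

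The set $R'=R\cup(W_i\setminus X)$ omits at most $|X|+n_{i-1}\le2|X|$ members of $R_{i+1}$. Hence $\det\Lambda\le e^{4\kappa|X|}\det\Lambda_{R'}$. Also, $\|\theta\|_{R'}\le C_Mn_i\|\theta\|$ on $\operatorname{ran}\Pi$.

By interlacing, restricting the ordered pair $M\Lambda\succeq\Lambda_{R'}$ to a subspace cannot increase the ratio of their determinants. Therefore

$$\det(\Lambda|_{\operatorname{ran}\Pi})\le(C_Mn_i)^{2M}e^{4\kappa|X|}.$$

Every $T\subseteq X'$ satisfies $\langle\theta,g(T)\rangle^2\le Mn_i\theta^{\sf T}\Lambda\theta$. The points $\Pi g(T)$ thus lie in an ellipsoid that can be divided into at most $(C_Min_i)^{2M}e^{2\kappa|X|}$ cells of diameter $1/i$.

Classify the subsets of $X'$ by cell and cardinality. Since $\kappa\le1/20$ and $|X|\ge i\log(in_i)$, there are fewer than $2^{|X|/3}$ classes for $i\ge i_0(M)$. Two distinct subsets therefore share a class. Removing their intersection gives $S^+$ and $S^-$, and pairing their total with $u$ gives the lower bound. ∎

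We cannot prescribe the direction of a switch. We therefore collect many with nearly the same direction, project that direction out, and repeat. Below, $\|x\|_H^2=x^{\sf T}Hx$ for a matrix $H$.

**Lemma 4 (Making every unit small).** *Let $0<\tau\le1/3$ and $\lambda\ge\tau^{-2}$. For a suitable $J=J(M,\tau)$, there are switches in distinct windows, with parameters $t\in(0,1/2]$ and increments $z_j$, and a matrix $H\succeq I$ bounded in terms of $M$ and $\tau$, such that:*

*(a) $\|y_k\|_{H^{-1}}\le2\tau$ for all $k\in R$, and $\|z_j\|_{H^{-1}}\le2\tau$ for all $j$;*

*(b) $\sum_j\langle\theta,z_j\rangle^2\le4\|\theta\|_H^2$ for all $\theta$;*

*(c) $\sum_j(1-\cos\langle\theta,z_j\rangle)\ge\frac1{10}\|\theta\|_H^2-\|\theta\|^2$ whenever $\|\theta\|\le1/\tau$.*

*Proof.* For $l=M,M-1,\dots,1$, choose integers $d_l$ and disjoint finite index sets $I_l$ as follows, writing $\eta_l=\tau/\sqrt{Md_l}$.

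1. Take $d_l$ so large that $\alpha\sqrt{d_l}\ge1/\tau$ and $\alpha\sqrt{d_l}\ge12\gamma_i/\eta_{l'}$ for all $l'>l$ and $i\in I_{l'}$.
2. Take the indices in $I_l$ larger than $\max\{i_0,9/\eta_l\}$. Take enough of them that any $|I_l|$ unit vectors in $\mathbb R^M$ include $d_l$ lying within $\eta_l/3$ of one of them.

These choices depend only on $M$ and $\tau$. Let $J$ be the largest index used.

Now proceed in the order $l=1,2,\dots$. Given orthonormal $e_1,\dots,e_{l-1}$, let $\Pi$ project onto their orthogonal complement. Stop if $\|\Pi g_k\|\le\tau$ for all $k\in R$. This happens by $l=M+1$.

Otherwise, apply Lemma 3 to each window indexed by $I_l$. Keep $d_l$ switches for which the direction of $\Pi g(S^+\cup S^-)$ is within $\eta_l/3$ of a common unit vector $e_l\in\operatorname{ran}\Pi$. For each, choose $t\in(0,1/2]$ with

$$\frac{2t}{1-t^2}\|\Pi g(S^+\cup S^-)\|=\alpha.$$

After stopping, set $H=I+\alpha^2\sum_ld_le_le_l^{\sf T}$, summed over the completed stages.

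Write a stage-$l$ increment from window $i$ as $z_j=\alpha e_l+\zeta_j$. With the projector of that stage,

$$\|\Pi\zeta_j\|\le\frac8{3i}+\frac{\alpha\eta_l}3\le\frac{2\eta_l}3.$$

The remaining component of $\zeta_j$ lies in the span of $e_1,\dots,e_{l-1}$ and has norm at most $4\gamma_i$. By choice 1, its $H^{-1}$-norm is at most $\eta_l/3$. Hence $\sum_j\|\zeta_j\|_{H^{-1}}^2\le\tau^2$. This proves (b) and the bound on $z_j$ in (a).

For heavy agents, (a) follows from the stopping rule and $\alpha\sqrt{d_l}\ge1/\tau$. For light agents, it follows from $\lambda\ge\tau^{-2}$.

Finally, $1-\cos(x+y)\ge x^2/5-y^2/2$ for $|x|\le1$. Apply this with $x=\alpha\langle\theta,e_l\rangle$ and $y=\langle\theta,\zeta_j\rangle$. The sum in (c) is then at least $\frac15(\|\theta\|_H^2-\|\theta\|^2)-\frac{\tau^2}2\|\theta\|_H^2$, which proves (c). ∎

### 4.4. Exact Inclusion Probabilities

*Proof of Theorem 2.* Agents belonging neither to $R$ nor to a switch are always selected. The *units* $u$ are the agents of $R$ and the switches. For a switch, put $b_u=1$ and $\pi_u=(1-t)/2$.

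For $k\in R$, draw independent $r_k$ uniformly from $[2,4]$, and set

$$\pi_k=b_k/r_k,\qquad z_k=g_k/\pi_k=r_ky_k.$$

Then reset $r_k$ for four heavy agents, within $[2,4]$, so that $\ell_R=\sum_R\pi_k$ is an integer. This is possible because their total probability ranges over $[1,2]$. Every unit has $b_u/4\le\pi_u\le b_u/2$.

*Step 1: a Fourier representation.* Let

$$\mathcal Q=\Big\{q:\ \tfrac23\pi_u\le q_u\le\tfrac32\pi_u,\ \ \sum_{k\in R}q_k=\ell_R\Big\}.$$

For $q\in\mathcal Q$, take independent $X_u\sim\operatorname{Bernoulli}(q_u)$, and define

$$Y=\sum_u(X_u-q_u)z_u,\qquad\omega=\mathbf 1\Big\{\sum_{k\in R}X_k=\ell_R\Big\}\,e^{-Y^{\sf T}\Gamma^{-1}Y/2}.$$

Put $t_u=\langle\theta,z_u\rangle+\phi$ for agents and $t_u=\langle\theta,z_u\rangle$ for switches. With $\varphi_u(t)=\mathbb Ee^{\mathrm it(X_u-q_u)}$,

$$\mathbb E\omega=\frac{\sqrt{\det\Gamma}}{(2\pi)^{M/2+1}}\int_{-\pi}^{\pi}\int_{\mathbb R^M}e^{-\theta^{\sf T}\Gamma\theta/2}\prod_u\varphi_u(t_u)\,d\theta\,d\phi.$$

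The formula for $\mathbb E[\omega\mid X_u=1]$ replaces one factor by $e^{\mathrm i(1-q_u)t_u}$.

We have $|\varphi_u(t)|\le e^{-q_u(1-q_u)(1-\cos t)}$ and $q_u(1-q_u)\ge b_u/24$. Thus all these integrands, for all $q\in\mathcal Q$, are bounded in modulus by $2F$, where

$$F=\exp\Big(-\tfrac12\theta^{\sf T}\Gamma\theta-\tfrac1{24}\sum_ub_u(1-\cos t_u)\Big).$$

*Step 2: high frequencies.* For $r$ uniform on $[2,4]$ and $|\phi|\le\pi$,

$$\mathbb E[1-\cos(rx+\phi)]\ge c(\min\{1,x^2\}+\phi^2).$$

Indeed, the left side is at least $1-|\sin x/x|$, which suffices if $|\phi|\le6|x|$. Otherwise, $|\phi|/3\le|rx+\phi|\le5\pi/3$.

Use independence and $e^{-x}\le1-x/2$ on $[0,1]$. Resetting four values changes $F$ by a bounded factor, so for an absolute $c_0>0$,

$$\mathbb E_rF\le C\,\Psi(\theta)\,e^{-2c_0U(\theta)-c_0\beta\phi^2},\qquad\Psi(\theta)=e^{-\frac1{24}\sum_j(1-\cos\langle\theta,z_j\rangle)}.\tag{7}$$

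Here $j$ runs over the switches, which do not depend on $r$.

The function $\Psi$ is the characteristic function of a compound Poisson vector. Let $f$ be the self-convolution of the uniform density on the ball of radius $1/2$. Its Fourier transform is nonnegative, so Lemma 4(c) gives

$$(\Psi*f)(\theta)\le(\Psi*f)(0)\le C_M(\det H)^{-1/2}.$$

Also, $\sqrt U$ is subadditive and $U(\theta)\le\|\theta\|^2$. Hence $U(\theta')\le2U(\theta)+2$ when $\|\theta-\theta'\|\le1$. Averaging against $f$ and applying Lemma 2,

$$\int_{\|\theta\|>\Theta}\Psi e^{-2c_0U}\le C\int_{\|\theta\|>\Theta-1}(\Psi*f)e^{-c_0U}\le\frac{C_M\psi(\Theta-1)}{\sqrt{\det H}}.$$

For $\|\theta\|\le\Theta\le1/\tau$, Lemma 4(c) gives $\Psi(\theta)\le e^{\Theta^2-\|\theta\|_H^2/240}$. With $\Omega=\{\|\theta\|_H^2+\beta\phi^2\le\rho^2\}$, we can therefore fix the $r_k$ so that

$$\int_{\Omega^c}F\le\frac{C_M}{\sqrt{\beta\det H}}\Big(\psi(\Theta-1)+e^{\Theta^2-c\rho^2}\Big).\tag{8}$$

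*Step 3: low frequencies.* Suppose $\rho\ge1$ and $\tau\rho^3$ is small. On $\Omega$, Lemma 4(a,b) and $\beta\ge\tau^{-2}$ give

$$|t_u|\le9\tau\rho,\qquad\theta^{\sf T}\Gamma\theta+\sum_uq_ut_u^2\le C(\|\theta\|_H^2+\beta\phi^2).$$

Since $\log\varphi_u(t)=-q_u(1-q_u)t^2/2+O(q_u|t|^3)$, every integrand from Step 1 equals

$$\big(1+O(\tau\rho^3)\big)\exp\Big(-\tfrac12\theta^{\sf T}\Gamma\theta-\tfrac12\sum_uq_u(1-q_u)t_u^2\Big)$$

on $\Omega$. The exponential has integral at least $c_M(\beta\det H)^{-1/2}$ over $\Omega$.

The constants here and in (8) do not depend on $\tau$ or $J$. Choose $\Theta$ large, then $\rho$ large, and then $\tau$ small, all depending only on $M$. This also fixes $J$. For every $q\in\mathcal Q$ and every unit, we obtain

$$h_u(q):=\frac{\mathbb E[\omega\mid X_u=1]}{\mathbb E\omega}\in[0.9,1.1],\qquad\mathbb E\omega\ge\frac{c_M\varepsilon^M}{\sqrt\lambda}.\tag{9}$$

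*Step 4: restoring the marginals.* Reweighting the law of $X$ by $\omega/\mathbb E\omega$ gives marginals $q_uh_u(q)$. Map $q_u$ to $\pi_u/h_u(q)$ for switches, and to $a(q)\pi_u/h_u(q)$ for agents. Here $a(q)\in[0.9,1.1]$ makes the agent coordinates sum to $\ell_R$.

By (9), this map sends $\mathcal Q$ continuously into itself. Brouwer's theorem gives a fixed point. At that point the switches have marginals $\pi_u$, and the agents have marginals $a(q)\pi_k$. Exactly $\ell_R$ agents of $R$ are selected, so $a(q)=1$. The reweighted law is thus a design with exactly the probabilities used in its weights.

*Step 5: variance and size.* The estimate differs from $Y$ by a constant. In the original coordinates, the squared norm of $Y$ is $\varepsilon^2Y^{\sf T}\Gamma^{-1}Y$. Under the reweighted law, $e^{Y^{\sf T}\Gamma^{-1}Y/2}$ has mean at most $1/\mathbb E\omega$. Jensen's inequality and (9) give

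$$V\le2\varepsilon^2\log(1/\mathbb E\omega)\le C_M\lambda e^{-2\kappa\lambda}\le e^{-\kappa L/(4M)}$$

for $L\ge L_0(M)$.

The sample size is deterministic because $|S^+|=|S^-|$. Including the place for zero vectors, it is at most

$$1+(K-|R|)+\ell_R\le3\lambda M+C_M\le L.\qquad∎$$

### 4.5. Practical Limitations

The probabilities of [1] use the gradient norms at $w^o$. Our design uses the full gradient vectors to exponential precision, and we give no efficient procedure for finding it. The recursion in Lemma 4 also makes $L_0(M)$ enormous.

The results describe the limit of the inverse-probability weighting in ISFedAvg. They do not restrict methods that change the estimator, such as control variates.

## 5. An Illustrative Example

Correlating the sample is not enough if the probabilities of [1] are retained. With one data point and one epoch per agent, those probabilities are proportional to $\|g_k\|$.

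Take $M=2$, $a=1/(2L)$ and $g_1=(a,0)$. Add $2L$ vectors of norm $(1-a)/(2L)$ and first coordinate $-a/(2L)$, half with each sign in the second coordinate. Then $\sum g_k=0$ and $\sum\|g_k\|=1$.

Consider any design of size $\ell\le L$ with $\pi_k=\ell\|g_k\|$, and let $X$ indicate the selection of agent 1. The first coordinate of the estimate is

$$\frac1\ell\Big(X-(\ell-X)\frac a{1-a}\Big),\qquad X\sim\operatorname{Bernoulli}(\ell a).$$

Hence $V\ge a(1-\ell a)/\ell\ge1/(4L^2)$, whatever the joint law of the sample.

## 6. Conclusion

For $M\ge2$ and budgets that are large in terms of $M$, optimizing both the inclusion probabilities and the design gives worst-case variance $\exp(-\Theta(L/M))$. With one local epoch and small step-sizes, the steady-state error of ISFedAvg has an exponent of the same order, governed by the smaller of its two budgets. The exact constant in the exponent, and whether a threshold polynomial in $M$ suffices, are not settled here.
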